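# Near-Optimal Intrusion Detection in Stochastic Dynamical Environments against an Attacker Who Watches and Waits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harm done by an attack on a cyber-physical system depends on when it is launched, and an attacker who can read the sensors will wait for a favorable moment. The defender must decide from noisy, dependent measurements when to pay for an investigation. This game has been solved efficiently when the detector is summarized by a deterministic delay curve and the attacker fixes its starting time in advance. Without these simplifications, the strategies of both players are functions on exponentially many histories.

We show that the game can still be solved almost optimally. We consider any system that can be simulated from a given history and whose likelihood ratios can be evaluated, with a finite catalog of attacks, each aimed at one subsystem. The attacker sees all measurements, but not the defender's alarms or random choices, and launches one attack whenever it likes. For every fixed $\varepsilon>0$, we construct a quasi-polynomial-time detector whose loss is at most $1+\varepsilon$ times that of the best randomized detector, plus an inverse-polynomial fraction of the largest possible damage. The additive term can be dropped when damage depends only on the target and the time, and every starting time is available. Against an attacker who chooses in advance, we obtain the same guarantee in polynomial time. No independence, stationarity or mixing is assumed.

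## 1 Introduction

Water networks and power grids pass through calm periods and critical ones, and a few minutes of undetected tampering can be harmless in the former and ruinous in the latter. An operator would therefore like a detector that is alert when alertness matters and that otherwise avoids costly false alarms. The difficulty is that the attacker knows this policy and picks its moment accordingly.

Ghafouri, Abbas, Laszka, Vorobeychik and Koutsoukos [1] formulated this conflict as a Stackelberg game. The defender pays for each false alarm and for the time-varying damage that accumulates until an attack is detected. They computed optimal threshold schedules in polynomial time for a given detector whose delay is a deterministic function of its threshold. As open directions, they named multiple subsystems, sequential tests that may miss an attack, and randomized thresholds.

Behind these directions lies a more basic question: *what is the best that any detector can do in this game, and can it be achieved by a feasible computation?* Three obstacles arise. First, measurements are dependent, so there may be no low-dimensional statistic to which a threshold should be applied. Second, false alarms may be extremely rare and extremely expensive, so their cost cannot be estimated by direct simulation. Third, critical periods are themselves random, and an attacker can wait for one. A detector that is optimal against attacks scheduled in advance can then be worse than optimal by a factor linear in the horizon (Section 5).

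We overcome these obstacles for systems that can be simulated from any history and whose likelihood ratios can be evaluated. Let $T$ be the horizon, $K$ the number of attacks in the catalog, $b$ the number of bits per measurement, and $\bar D$ a bound on the damage of an attack. For $\varepsilon,\gamma\in(0,1]$, put $N=2TKb/\gamma$. We construct detectors with loss at most
$$(1+\varepsilon)\mathcal L^*+\gamma\bar D,$$
where $\mathcal L^*$ is the optimum over all randomized detectors against the same kind of attacker.

- Our main result concerns a *watching* attacker, who sees the measurements but not the alarms or the defender's random choices, and who may use any rule to decide when to launch which attack. The running time is $\exp(\mathrm{poly}(1/\varepsilon)\log^4N)$ (Theorem 2 and Proposition 2).
- Against a *scheduled* attacker, who chooses in advance as in [1], the running time is $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}\,\mathrm{poly}(N)$. A fixed threshold on a suitable statistic achieves the factor $2$ in place of $1+\varepsilon$, in time $\mathrm{poly}(N)$ (Theorem 1).

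These bounds count arithmetic operations and calls to the model. They do not involve the cost of a false alarm or the size of the likelihood ratios. For the damage model of [1], the guarantees can be made purely multiplicative (Corollary 1).

Section 2 describes the system, and Section 3 defines the game. Section 4 presents and analyzes the detectors. Section 5 gives two analytical examples. Section 6 reviews related work, and Section 7 concludes.

## 2 System Model

Table 1 collects the main notation.

**Table 1.** List of Symbols

| Symbol | Description |
|---|---|
| $k_a,\ i_a$ | starting time and target of attack $a$ |
| $\mathbb P_0,\ \mathbb P_a$ | law of the measurements under normal operation and under $a$ |
| $\ell_a(k)$ | likelihood ratio of the first $k$ measurements |
| $D_a(k)$ | expected damage of $a$ in timestep $k$ |
| $C_i$ | cost of a false alarm on subsystem $i$ |
| $F(\pi)$ | expected false-alarm cost of detector $\pi$ |
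| $\mathcal P(\pi,y),\ \mathcal L(\pi,y)$ | attacker's payoff and defender's loss under attack strategy $y$ |

### 2.1 Attack Model

In each timestep $k\in\{1,\dots,T\}$, the system emits a measurement $X_k\in\{0,1\}^b$. We call $X_{1:k}$ a *history* and $X_{1:T}$ a *path*. Under normal operation, the path has an arbitrary law $\mathbb P_0$. We consider only histories of positive $\mathbb P_0$-probability. The system consists of subsystems, whose behavior may be coupled in any way.

**Definition 1.** (Attack): An attack $a$ consists of:

- a starting time $k_a$ and a target subsystem $i_a$;
- the law $\mathbb P_a\ll\mathbb P_0$ of the path when the attack is left running, which agrees with $\mathbb P_0$ on $X_{1:k_a-1}$;
- damages $D_a(k)\ge0$ for $k_a\le k\le T$, where $D_a(k)$ is a function of $X_{1:k-1}$.

Thus $D_a(k)$ is the expected damage in timestep $k$, given the earlier measurements. The law $\mathbb P_a$ may describe an attack that uses feedback. We are given a catalog of $K$ attacks and a bound $\bar D>0$ such that $\sum_kD_a(k)\le\bar D$ on every path. We set $D_a(T+1)=0$ and ignore subsystems that no attack targets. The likelihood ratio of $a$ is
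$$\ell_a(k)=\mathbb P_a(X_{1:k})/\mathbb P_0(X_{1:k}).$$

**Access to the Model.** Given a history $X_{1:k}$, we assume that we can

1. evaluate $\ell_a(k)$ and $D_a(k+1)$ for any $a$, and
2. draw $X_{k+1}$ from its conditional law under $\mathbb P_0$, or under any $\mathbb P_a$ for which the history is possible.

Each such call counts as one step, as does each operation on real numbers.

**Example (Hidden Markov Models).** If the laws are given as hidden Markov models, the forward algorithm computes the likelihood ratios and the conditional laws in time polynomial in $T$ and the size of the models.

### 2.2 Detector

**Definition 2.** (Detector): A detector $\pi$ decides, after seeing $X_{1:k}$, on which subsystems to raise an alarm at time $k$. It may use private randomness.

An alarm on subsystem $i$ triggers an investigation, which ends any attack in progress on $i$. Alarms have no other effect on the measurements, and monitoring continues after a false alarm. If $\sigma_a$ is the first alarm on $i_a$ at or after $k_a$, or $T$ if there is none, then attack $a$ causes total damage
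$$\sum_{k=k_a}^{\sigma_a}D_a(k).$$

A false alarm on $i$ costs $C_i>0$. As in [1], false alarms are counted under normal operation over the whole horizon:
$$F(\pi)=\sum_iC_i\,\mathbb E_0[\text{number of alarms on }i].$$

Definition 2 includes CUSUM and every other statistic, with fixed, time-varying or randomized thresholds. Unlike [1], we regard a detector as a program and do not charge for threshold changes.

## 3 Problem Statement

**Strategic Choices.** The defender commits to a detector. The attacker knows the detector, but sees neither its random choices nor its alarms. It launches at most one attack.

An *opportunity* is a pair $e=(a,x)$, where $x$ is a history of length $k_a-1$. We write $p_e=\mathbb P_0(x)$, and we write $e\in\omega$ if the path $\omega$ extends $x$. Every path contains exactly $K$ opportunities. We order them by starting time, breaking ties by position in the catalog, and denote this order by $\prec$. The opportunities preceding $e$ are the same on all paths that contain $e$.

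**Definition 3.** (Attack Strategy): A *watching strategy* is a function $y\ge0$ on opportunities such that
$$\sum_{e\in\omega}y(e)\le1\qquad\text{for every path }\omega .$$
It is a *scheduled strategy* if $y(a,x)$ does not depend on $x$.

Every randomized rule for watching the system and launching an attack defines such a function: $y(a,x)$ is the probability that the rule launches $a$ when shown $x$. Conversely, the attacker can implement any $y$ by drawing a uniform number in $[0,1)$ and taking the first opportunity at which the running sum of $y$ exceeds it.

For any function $Z$ of the path,
$$\sum_{e=(a,x)}p_e\,y(e)\,\mathbb E_0[Z\mid x]=\mathbb E_0\Big[Z\sum_{e\in\omega}y(e)\Big].\tag{1}$$
In particular, $\sum_ep_ey(e)\le1$.

**Defender's Loss and Attacker's Payoff.** The payoffs of an opportunity $e=(a,x)$ and of a strategy $y$ are
$$\mathcal P(\pi,e)=\mathbb E_a\Big[\sum_{k=k_a}^{\sigma_a}D_a(k)\,\Big|\,x\Big],\qquad \mathcal P(\pi,y)=\sum_ep_e\,y(e)\,\mathcal P(\pi,e).$$
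Expectations include the detector's randomness. The defender's loss is $\mathcal L(\pi,y)=F(\pi)+\mathcal P(\pi,y)$.

**Definition 4.** (Optimal Detector): Let $\mathcal L_{\rm W}(\pi)$ and $\mathcal L_{\rm S}(\pi)$ be the maxima of $\mathcal L(\pi,y)$ over watching and over scheduled strategies, respectively. Their minima over all detectors are denoted by $\mathcal L^*_{\rm W}$ and $\mathcal L^*_{\rm S}$. A detector attaining the minimum is optimal.

Both losses are convex: if a detector is drawn at random, its loss is at most the average loss of the detectors drawn.

## 4 Selection of Near-Optimal Detectors

We rescale all costs so that $\bar D=1$. The detector that never raises an alarm then shows that $\mathcal L^*_{\rm S}\le\mathcal L^*_{\rm W}\le1$. Sections 4.1 and 4.2 construct responses to a known strategy $y$. Sections 4.3 and 4.4 combine such responses into detectors that withstand all strategies.

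### 4.1 Fixed Threshold

Fix a watching strategy $y$ and a subsystem $i$. For $0\le r\le k\le T$, define
$$g(r,k)=\frac1{C_i}\sum_{a:\ i_a=i,\ r<k_a\le k}y(a,X_{1:k_a-1})\,\ell_a(k)\,D_a(k+1),\qquad S(r,k)=\sum_{t=r+1}^kg(r,t).$$
The quantity $g(r,k)$ is known at time $k$, is nonincreasing in $r$, and vanishes for $r=k$. Let $r_k$ be the last alarm on $i$ at or before $k$, or $0$ if there is none, and put
$$J_i=\sum_{k=1}^T\big(\mathbf 1\{r_k=k\}+g(r_k,k)\big).$$

For $k\ge k_a$, attack $a$ causes the damage $D_a(k+1)$ exactly when $r_k<k_a$. This event is determined by $X_{1:k}$ and the detector's randomness. Changing measure at time $k$ therefore gives
$$\mathcal L(\pi,y)=\sum_{e=(a,x)}p_e\,y(e)\,D_a(k_a)+\sum_iC_i\,\mathbb E_0J_i.\tag{2}$$
The first term is nonnegative and independent of $\pi$. Hence it suffices to approximate the minimum of each $\mathbb E_0J_i$ separately, and we drop the index $i$.

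The *fixed-threshold detector* for $y$ raises an alarm as soon as $S(r,k)\ge1$, where $r$ is its previous alarm. We call its alarm times $t_1<\dots<t_\nu$ *ticks*, set $t_0=0$, and denote its cost by $J^{\rm fix}$. The following is the balancing argument of [11].

**Lemma 1.** On every path, the cost $J$ of any set of alarms satisfies $\nu\le J$ and $J^{\rm fix}\le2J$. Hence the fixed-threshold detector $\pi$ satisfies $\mathcal L(\pi,y)\le2\min_{\pi'}\mathcal L(\pi',y)$.

*Proof.* In a period $(t_{j-1},t_j]$, the fixed-threshold detector pays less than $2$. Any set of alarms either has an alarm in this period or, by monotonicity of $g$, pays at least $S(t_{j-1},t_j)\ge1$ there. In the remaining period $(t_\nu,T]$, the fixed-threshold detector pays $S(t_\nu,T)<1$, and by the same alternative any set of alarms pays at least as much. Summing over periods and using (2) proves the claims. ∎

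### 4.2 Adaptive Threshold

To remove the factor $2$, we let the detector raise its threshold in small increments. Each time the statistic reaches the threshold, the detector simulates the future to choose between an alarm and another increment. Occasional forced alarms keep the depth of this simulation independent of $T$.

Given $\varepsilon\in(0,1]$, let $q=\lceil13/\varepsilon\rceil$ and $\delta=1/q$. Draw $u$ uniformly from $\{1,\dots,q\}$, and call the ticks $t_u,t_{u+q},t_{u+2q},\dots$ *checkpoints*. Ticks are computed from the measurements and do not depend on the alarms actually raised.

A *state* $z=(X_{1:k},r)$, with $k<T$, records the history and the last alarm $r\le k$. We require that no checkpoint lies in $(r,k]$. The *stage* from $z$ ends at the first time $k'>k$ such that
$$S(r,k')\ge S(r,k)+\delta,\quad\text{or } k'\text{ is a checkpoint},\quad\text{or }k'=T.$$
The stage is *final* if $k'$ is a checkpoint or equals $T$. At time $k'$ there are two options $o$:

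- an alarm ($o=1$), with stage cost $c_1=1+S(r,k'-1)-S(r,k)$ and next state $z_1=(X_{1:k'},k')$;
- silence ($o=0$), with stage cost $c_0=S(r,k')-S(r,k)$ and next state $z_0=(X_{1:k'},r)$.

Silence is forbidden at checkpoints. A detector that follows these rules and raises no other alarms is called *lazy*. Its stage costs add up to $J$. We always have $1\le c_1\le1+\delta$, and in a nonfinal stage both options cost at least $\delta$. We write $\chi=1$ for a nonfinal stage and $\chi=0$ for a final one.

Let $H=\lceil4q^2\ln(3q^3)\rceil$, and let $W$ be the least integer $W\ge2$ with
$$2(2W)^H\exp\big(-W/(8q^6H^2)\big)\le\delta^3/7.\tag{3}$$
Then $W=q^{O(1)}$.

> **Algorithm 1.** Adaptive-Threshold Detector
>
> 1. Draw $u$. Start from the empty history with $r=0$.
> 2. At the end of a final stage, take the cheapest permitted option.
> 3. At the end of a nonfinal stage, take the option minimizing $c_o+\mathrm{Est}(z_o,H)$.
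>
> **function** $\mathrm{Est}(z,h)$
>
> 4. If $h=0$, return $0$.
> 5. Simulate $W$ independent stages from $z$ under $\mathbb P_0$.
> 6. For each, compute $\min_o\big(c_o+\chi\,\mathrm{Est}(z_o,h-1)\big)$, making no recursive call if $\chi=0$.
> 7. Return the smaller of $3q$ and the average of these values.

**Lemma 2.** Running Algorithm 1 on every subsystem gives a detector $\pi$ with $\mathcal L(\pi,y)\le(1+\varepsilon)\min_{\pi'}\mathcal L(\pi',y)$.

*Proof.* All expectations are under $\mathbb P_0$.

**1) Lazy Detectors Are Nearly Optimal.** Take any detector $\pi'$, with randomness independent of $u$. Let $\pi^+$ raise the alarms of $\pi'$ and also an alarm at every checkpoint. On average over $u$ there are $\delta\nu$ checkpoints, so Lemma 1 gives $\mathbb EJ(\pi^+)\le(1+\delta)\mathbb EJ(\pi')$.

Let $\pi''$ be the lazy detector that raises an alarm at the end of a stage exactly when $\pi^+$ raised one during that stage. At the start of each stage, its last alarm is at least as recent as that of $\pi^+$. In a stage where $\pi^+$ raises no alarm, $\pi''$ therefore pays no more than $\pi^+$. In any other stage, it pays at most $1+\delta$, while $\pi^+$ pays at least $1$. Hence
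$$\mathbb EJ(\pi'')\le(1+\delta)^2\,\mathbb EJ(\pi').\tag{4}$$

**2) The Value up to the Next Checkpoint.** For fixed $u$, define by backward induction on time
$$V(z)=\mathbb E\big[\min_o\big(c_o+\chi V(z_o)\big)\,\big|\,z\big].$$
This is the least expected cost of a lazy detector from $z$ through the next final stage.

We claim that $V\le3q$. Consider the rule that raises an alarm exactly when $(r,k']$ contains a tick. Through the next final stage it raises at most $q$ alarms, and these stages cost at most $q(1+\delta)$. A silent stage contains no tick, and its summands satisfy $g(r,t)\le g(t_j,t)$, where $t_j\le r$ is the most recent tick. The silent stages with the same $j$ thus cost less than $1$ in total. At most $q$ values of $j$ occur, so $V\le2q+1\le3q$.

For any lazy detector, define the *excess* of a stage with chosen option $o$ as
$$\Delta=c_o+\chi V(z_o)-\min_{o'}\big(c_{o'}+\chi V(z_{o'})\big)\ge0.$$
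Given the past at the start of the stage, $c_o+\chi V(z_o)-\Delta$ has mean $V(z)$. Summing over stages gives
$$\mathbb EJ=V^*+\mathbb E\sum\Delta,\tag{5}$$
where $V^*$ is the expected sum of $V$ over the initial state and the states reached at checkpoints before $T$. These states are the same for all lazy detectors. By (4) and (5),
$$V^*\le(1+\delta)^2\,\mathbb EJ(\pi').\tag{6}$$

**3) Bounded Depth Suffices.** Let $V_0=0$ and $V_{h+1}(z)=\mathbb E[\min_o(c_o+\chi V_h(z_o))\mid z]$, and put $\rho=(1+\delta^2/3)^{-1}$. In a nonfinal stage, $c_o\ge\delta$ and $V\le3q$ imply $V(z_o)\le\rho\,(c_o+V(z_o))$. In every stage, therefore,
$$c_o+\chi(1-\rho^h)V(z_o)\ge(1-\rho^{h+1})\big(c_o+\chi V(z_o)\big).$$
By induction, $(1-\rho^h)V\le V_h\le V$. Since $\ln(1/\rho)\ge\delta^2/4$, we obtain $0\le V-V_H\le\delta^2$.

**4) Sampling Error.** Say that a call $\mathrm{Est}(z,h)$ with $h\ge1$ is *accurate* if the average of $\min_o(c_o+\chi V_{h-1}(z_o))$ over its $W$ stages is within $\delta^2/H$ of $V_h(z)$. Because an alarm is always permitted, these terms lie in $[0,4q]$, however large the likelihood ratios are. One decision involves at most $(2W)^H$ such calls. By Hoeffding's inequality and (3), all are accurate with probability at least $1-\delta^3/7$.

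On that event, induction on $h$ gives $|\mathrm{Est}(z,h)-V_h(z)|\le h\delta^2/H$. Both estimates in Line 3 are then within $2\delta^2$ of $V$, so $\Delta\le4\delta^2$. In any event, the chosen option has $c_o\le c_1+3q$, so $\Delta\le7q$.

The conditional expected excess of each nonfinal stage is thus at most $5\delta^2$, and final stages have no excess. There are at most $J/\delta$ nonfinal stages, so (5) gives $\mathbb EJ\le V^*+5\delta\,\mathbb EJ$. With (6) and $\delta\le1/13$,
$$\mathbb EJ\le\frac{(1+\delta)^2}{1-5\delta}\,\mathbb EJ(\pi')\le(1+13\delta)\,\mathbb EJ(\pi').$$
The lemma follows from (2). ∎

**Proposition 1.** One run of this detector takes $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}\,\mathrm{poly}(T,K,b)$ steps and evaluations of $y$.

*Proof.* There are at most $KT$ decisions. Each simulates at most $W(2W)^H=2^{O(q^2\log^2q)}$ stages. A stage, including the computation of the ticks, takes polynomial time. ∎

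### 4.3 Scheduled Attacker

A scheduled attacker has only $K$ choices, so we can apply the multiplicative-weights method [15].

**Theorem 1.** For all $\varepsilon,\gamma\in(0,1]$, there is a detector $\pi$ with
$$\mathcal L_{\rm S}(\pi)\le(1+\varepsilon)\mathcal L^*_{\rm S}+\gamma\bar D$$
whose running time, including preprocessing, is $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}\,\mathrm{poly}(N)$. A randomly chosen fixed-threshold detector achieves $2\mathcal L^*_{\rm S}+\gamma\bar D$ in time $\mathrm{poly}(N)$.

*Proof.* Let $M=\lceil64\gamma^{-2}\ln(6K/\gamma)\rceil$. In round $m=1,\dots,M$, let $y_m$ be the distribution on attacks with
$$y_m(a)\propto\exp\Big(\sqrt{8\ln K/M}\,\sum_{j<m}Z_j(a)\Big).$$
Let $\pi_m$ be the detector of Lemma 2 for $y_m$. For each $a$, let $Z_m(a)\in[0,1]$ be the damage in one simulated run of $\pi_m$ under $\mathbb P_a$, and write $\mathcal P(\pi_m,a)$ for its conditional mean. The final detector runs $\pi_m$ for a uniformly random $m$.

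The regret bound for exponential weights [16, Theorem 2.2] states that, for every $a$,
$$\sum_m\big(Z_m(a)-\langle y_m,Z_m\rangle\big)\le\sqrt{(M/2)\ln K}.$$
By Azuma's inequality, with probability at least $1-\gamma/6$, replacing the summands by their conditional means increases none of these $K$ sums by more than $\sqrt{8M\ln(6K/\gamma)}$. On this event, for every $a$,
$$\frac1M\sum_m\big(F(\pi_m)+\mathcal P(\pi_m,a)\big)\le\frac1M\sum_m\mathcal L(\pi_m,y_m)+\frac\gamma2\le(1+\varepsilon)\mathcal L^*_{\rm S}+\frac\gamma2 .$$
Outside this event the loss is at most $3$, because $F(\pi_m)\le2\mathcal L^*_{\rm S}\le2$ always holds. Convexity proves the first claim, and Proposition 1 gives the running time. Using Lemma 1 in place of Lemma 2 proves the second claim. ∎

### 4.4 Watching Attacker

A watching attacker has exponentially many opportunities, so their weights cannot be stored. We compute each weight only when it is needed, by simulating the earlier rounds. Every round then multiplies the running time, and we can afford only polylogarithmically many rounds.

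Ordinary averaging is too slow for this purpose. The optimal loss may be a tiny fraction of $\bar D$, and a single round that leaves an opportunity unprotected can dominate the average. We therefore combine detectors in a way that allows each opportunity to disregard its own worst rounds.

**Merging Detectors.** Given $\pi_1,\dots,\pi_M$ and $\zeta\in(0,1)$, the *merged detector* runs all of them internally. For each subsystem it keeps a counter, which starts at a private uniform point of $[0,1)$. Each internal alarm on that subsystem adds $1/((1-\zeta)M)$ to the counter. A real alarm is raised whenever the integer part of the counter increases.

**Lemma 3.** For every opportunity $e$ and every set $\mathcal G\subseteq\{1,\dots,M\}$ with $|\mathcal G|\ge(1-\zeta)M$, the merged detector $\pi$ satisfies
$$F(\pi)\le\frac{\sum_{m=1}^MF(\pi_m)}{(1-\zeta)M},\qquad \mathcal P(\pi,e)\le\frac{\sum_{m\in\mathcal G}\mathcal P(\pi_m,e)}{(1-\zeta)M}.$$

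*Proof.* Condition on the path and on the internal alarms, and let $M'=(1-\zeta)M$. If the counter grows by $d$ during a time window, that window contains a real alarm with probability $\min\{1,d\}$. Applying this to single timesteps gives the first bound.

For the second bound, let $e=(a,x)$. Suppose that exactly $s$ detectors in $\mathcal G$ raise no alarm on $i_a$ in the possibly empty window $[k_a,k-1]$. Then $d\ge(M'-s)/M'$, so the damage $D_a(k)$ is incurred with probability at most $s/M'$. Multiply by $D_a(k)$, sum over $k$, and take expectations under $\mathbb P_a(\cdot\mid x)$. ∎

**Budgets.** Lemma 3 lets us cap the damage recorded in each round. No single cap will do, because an optimal detector may accept large damage in situations that seldom arise. We therefore give each path a *budget*, and cap the damage of an opportunity at the conditional expectation of this budget.

When the attacker's weights use up all of its probability on a path, we charge the budget as a fee and increase the budget slightly. An opportunity gains weight when its capped damage exceeds its expected fee. We will show that the final budget, suitably scaled, bounds the damage of every opportunity, while its mean is paid for by the payoffs of the individual rounds.

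Given $\varepsilon,\gamma\in(0,1]$, we choose the parameters as follows:

- $\zeta=\varepsilon/10$, and $\Lambda$ is the least positive integer with $\Lambda\ge(6/\zeta)\ln(2\Lambda/\gamma)$, so that $\Lambda\ge12$;
- $\alpha=\zeta/(4\Lambda)$ and $\xi=\gamma/(2\Lambda)$;
- $M$ is the least integer $M\ge3$ with $M\ge\Lambda\ln(KM)/(\zeta\alpha)$, and $\mu=\Lambda/M$;
- $R=\lceil e^{2\Lambda}\xi^{-2}\ln(24MK2^{bT}/\gamma)\rceil$.

These choices give
$$\mu\le1,\qquad \mu\ln(KM)\le\zeta\alpha,\qquad 4\alpha+\frac1{\alpha M}\le\frac{2\zeta}\Lambda .\tag{7}$$

Algorithm 2 defines a table with entries for all paths $\omega$ and all opportunities $e=(a,x)$. Proposition 2 shows how to run the detector without constructing the whole table.

> **Algorithm 2.** Detector against a Watching Attacker
>
> **Initialize** $B_1(\omega)=\gamma$, $\ \hat B_1(e)=\gamma$, $\ G_1(e)=0$.
>
> **for** $m=1,\dots,M$ **do**
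>
> 1. $w_m(e)=K^{-1}\exp\big(\alpha G_m(e)/\hat B_m(e)\big)$.
> 2. $y_m(e)=\min\{w_m(e),\,1-\sum_{e'\prec e}y_m(e')\}$ and $\theta_m(e)=y_m(e)/w_m(e)$.
> 3. $I_m(\omega)=\mathbf 1\{\sum_{e\in\omega}y_m(e)=1\}$ and $B_{m+1}(\omega)=(1+\mu I_m(\omega))B_m(\omega)$.
> 4. Let $\pi_m$ be the detector of Lemma 2 for $y_m$, with accuracy $\zeta$.
> 5. Let $\hat P_m(e)$ be the average damage of $a$ in $R$ independent runs of $\pi_m$, on paths drawn from $\mathbb P_a(\cdot\mid x)$.
> 6. Let $\hat f_m(e)$ be the average of $B_mI_m$ over $R$ independent paths drawn from $\mathbb P_0(\cdot\mid x)$.
> 7. $G_{m+1}(e)=G_m(e)+\theta_m(e)\big(\min\{\hat P_m(e),\hat B_m(e)\}-\hat f_m(e)\big)$.
> 8. $\hat B_{m+1}(e)=\hat B_m(e)+\mu\hat f_m(e)$.
>
> **return** the merged detector of $\pi_1,\dots,\pi_M$ with parameter $\zeta$.

**Theorem 2.** For all $\varepsilon,\gamma\in(0,1]$, the randomized detector $\pi$ of Algorithm 2 satisfies
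$$\mathcal L_{\rm W}(\pi)\le(1+\varepsilon)\,\mathcal L^*_{\rm W}+\gamma\bar D .$$

*Proof.* By Line 2, each $y_m$ is a watching strategy, whatever the samples are. Put
$$\bar F=\frac1M\sum_mF(\pi_m),\qquad \bar P=\frac1M\sum_m\mathcal P(\pi_m,y_m).$$
For every table, Lemma 2 gives
$$\bar F+\bar P\le(1+\zeta)\mathcal L^*_{\rm W}.\tag{8}$$
We first control the sampling errors. We then bound the damage by the final budget, and the final budget by $\bar P$.

**1) Sampling Errors.** Call the table *accurate* if, for all $m$ and $e=(a,x)$,
$$|\hat P_m(e)-\mathcal P(\pi_m,e)|\le\xi,\qquad|\hat f_m(e)-\mathbb E_0[B_mI_m\mid x]|\le\xi .$$
There are at most $2MK2^{bT}$ estimates. Given the earlier rounds, each averages $R$ independent variables in $[0,e^\Lambda]$. By Hoeffding's inequality, the table is accurate with probability at least $1-\gamma/6$. Until Part 4, fix an accurate table.

Comparing Lines 3 and 8 gives
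$$|\hat B_m(e)-\mathbb E_0[B_m\mid x]|\le\Lambda\xi\qquad(1\le m\le M+1).\tag{9}$$
Since $\hat B_m\ge\gamma\ge(\Lambda+1)\xi$, it follows that $0\le\hat f_m\le2\hat B_m$. Let $B^*=\mathbb E_0B_{M+1}+\Lambda\xi$. By (1) and (9), every watching strategy $y$ satisfies
$$\sum_ep_e\,y(e)\,\hat B_{M+1}(e)\le B^*.\tag{10}$$

**2) The Budget Bounds the Damage.** We claim that every opportunity satisfies
$$\mathcal P(\pi,e)\le\frac1{1-\zeta}\Big((1+\zeta)\frac{\hat B_{M+1}(e)}\Lambda+\xi\Big).\tag{11}$$
Fix $e=(a,x)$ and omit it from the notation. Since damage is at most $1$, we may assume that $\hat B_{M+1}<\Lambda$.

Line 7 raises the weight by at most $w_m(e^{\alpha\theta_m}-1)\le2\alpha y_m\le2\alpha$. Line 8 then moves the weight toward $1/K$. Hence $Kw_m\le1+2\alpha KM\le KM$ for all $m\le M+1$, where $w_{M+1}$ is defined as in Line 1. By (7),
$$\mu G_m\le\frac{\mu\ln(KM)}\alpha\hat B_m\le\zeta\hat B_m .$$
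Define the nondecreasing sequence
$$A_m=\gamma+\mu\sum_{j<m}\theta_j\min\{\hat P_j,\hat B_j\}.$$
Lines 7 and 8, together with $\theta_j\le1$, give
$$A_m\le\hat B_m+\mu G_m\le(1+\zeta)\hat B_m.\tag{12}$$

We discard two kinds of rounds.

- *Rounds with $\theta_m<1$.* Here $I_m=1$ on every path through $x$, so the budget grows by the factor $1+\mu$ on all these paths. If there are $n_1$ such rounds, then (9) gives $\gamma(1+\mu)^{n_1}\le\mathbb E_0[B_{M+1}\mid x]\le2\Lambda$.
- *Rounds with $\theta_m=1$ and $\hat P_m>\hat B_m$.* Here (12) gives $A_{m+1}=A_m+\mu\hat B_m\ge(1+\mu/2)A_m$. If there are $n_2$ such rounds, then $\gamma(1+\mu/2)^{n_2}\le A_{M+1}\le2\Lambda$.

Since $\ln(1+\mu/2)\ge\mu/3$,
$$n_1+n_2\le\frac{6\ln(2\Lambda/\gamma)}\mu\le\frac{\zeta\Lambda}\mu=\zeta M.$$
Let $\mathcal G$ consist of the remaining rounds. In each of them, $A_{m+1}-A_m=\mu\hat P_m$. By accuracy and (12),
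$$\sum_{m\in\mathcal G}\mathcal P(\pi_m,e)\le\frac{A_{M+1}}\mu+M\xi\le M\Big((1+\zeta)\frac{\hat B_{M+1}}\Lambda+\xi\Big).$$
Lemma 3 now proves (11). Combining (10), (11) and the first bound of Lemma 3, we obtain for the fixed table
$$\mathcal L_{\rm W}(\pi)\le\frac1{1-\zeta}\Big(\bar F+(1+\zeta)\frac{B^*}\Lambda+\xi\Big).\tag{13}$$

**3) The Payoffs Bound the Budget.** For each opportunity, consider the potential
$$\phi_m=\frac{\hat B_mw_m}\alpha=\frac{\hat B_m}{\alpha K}\exp\Big(\frac{\alpha G_m}{\hat B_m}\Big)>0.$$
Line 7 multiplies it by $e^v$, where
$$v=\alpha\theta_m\frac{\min\{\hat P_m,\hat B_m\}-\hat f_m}{\hat B_m},\qquad|v|\le2\alpha\theta_m\le1.$$
Using $e^v\le1+v+v^2$ and $\theta_mw_m=y_m$, the resulting increase is at most
$$y_m\big(\hat P_m-\hat f_m+4\alpha\hat B_m\big).$$

For any real $c$, the derivative of $s\mapsto se^{c/s}$ on $s>0$ is $(1-c/s)e^{c/s}\le1$. Line 8 therefore increases the potential by at most $(\hat B_{m+1}-\hat B_m)/(\alpha K)$. Since $\phi_1=\hat B_1/(\alpha K)$ and $\phi_{M+1}>0$, summing over rounds yields
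$$\sum_my_m\hat f_m\le\sum_my_m\hat P_m+4\alpha\sum_my_m\hat B_{M+1}+\frac{\hat B_{M+1}}{\alpha K}.\tag{14}$$

Multiply (14) by $p_e/M$ and sum over all opportunities. The values of $y_m$ sum to exactly $1$ on every path with $I_m=1$. By accuracy and (1), the left side is thus at least
$$\frac1M\sum_m\mathbb E_0[B_mI_m]-\xi=\frac{\mathbb E_0B_{M+1}-\gamma}\Lambda-\xi=\frac{B^*}\Lambda-4\xi .$$
On the right side, apply (10) to each $y_m$ and to the constant strategy $1/K$. By accuracy and (7), the right side is at most $\bar P+\xi+2\zeta B^*/\Lambda$. Hence
$$(1-2\zeta)\frac{B^*}\Lambda\le\bar P+5\xi.\tag{15}$$

**4) Conclusion.** By (8), (13) and (15), an accurate table gives loss at most
$$\frac{1+\zeta}{(1-\zeta)(1-2\zeta)}\Big((1+\zeta)\mathcal L^*_{\rm W}+6\xi\Big)\le(1+7\zeta)\mathcal L^*_{\rm W}+12\xi\le(1+\varepsilon)\mathcal L^*_{\rm W}+\frac\gamma2,$$
where we used $\zeta\le1/10$ and $\Lambda\ge12$. By (8) and Lemma 3, every table gives loss at most $(1+\zeta)/(1-\zeta)+1\le3$. Inaccurate tables have probability at most $\gamma/6$, so convexity completes the proof. ∎

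**Proposition 2.** The detector of Algorithm 2 can be run over the whole horizon in $\exp(\mathrm{poly}(1/\varepsilon)\log^4N)$ steps.

*Proof.* Assign independent random bits to each pair $(m,e)$ for use in Lines 5 and 6. Draw these bits only when they are first needed, and store the resulting estimates. Every entry of the table is a function of the assigned bits, so the detector has the same law as if the table had been generated in advance.

Let $\tau_m$ bound the time needed to compute $G_j(e)$ and $\hat B_j(e)$ for one opportunity and one $j\le m$. A value $y_j(e)$ requires at most $K$ such computations. A value $B_m(\omega)I_m(\omega)$ requires at most $MK$ values of $y_1,\dots,y_m$. By Proposition 1, a run of $\pi_m$ requires $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$ steps and values of $y_m$. Therefore $\tau_{m+1}\le\Gamma\tau_m$, where
$$\Gamma=2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(N,M,R).$$

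Running $\pi_1,\dots,\pi_M$ on the real measurements thus takes $\Gamma^{O(M)}$ steps. The choice of parameters gives $\Lambda\le\mathrm{poly}(1/\varepsilon)\log N$, then $M\le\mathrm{poly}(1/\varepsilon)\log^3N$, and finally $\log\Gamma\le\mathrm{poly}(1/\varepsilon)\log N$. ∎

The additive term can be removed whenever the attacker is sure of some damage.

**Corollary 1.** Suppose that damage depends only on the target and the time, $D_a(k)=D_{i_a}(k)$, and that every subsystem can be attacked at every timestep. Then, for every fixed $\varepsilon>0$, loss $(1+\varepsilon)\mathcal L^*_{\rm S}$ is achievable in time polynomial in $T,K,b$, and loss $(1+\varepsilon)\mathcal L^*_{\rm W}$ in quasi-polynomial time.

*Proof.* No detector prevents the damage in the first timestep of an attack. Taking $\bar D=\max_i\sum_kD_i(k)$, we have $\mathcal L^*_{\rm W}\ge\mathcal L^*_{\rm S}\ge\max_{i,k}D_i(k)\ge\bar D/T$. Apply Theorems 1 and 2 with accuracy $\varepsilon/2$ and $\gamma=\varepsilon/(2T)$. ∎

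The same argument applies to history-dependent damages that lie between two known positive bounds whose ratio is polynomial.

## 5 Analytical Examples

We give two examples. The first shows that the watching attacker needs separate treatment, and the second shows why we settle for approximation.

**A Random Demand Peak.** Consider a water network with one subsystem and $T\ge5$. Demand peaks at a time $\kappa$, uniform on $\{3,\dots,T\}$, which the first measurement reveals. An attack can start at any time in $\{2,\dots,T-1\}$ and leaves no trace, so $\mathbb P_a=\mathbb P_0$. It acts for one timestep after one timestep of preparation: $D_a(k)=1$ if $k=k_a+1=\kappa$, and $D_a(k)=0$ otherwise. A false alarm costs $C=2/(T-2)$.

**Proposition 3.** In this system, $\mathcal L_{\rm W}(\pi)\ge\frac{T-2}2\,\mathcal L^*_{\rm W}$ for every detector that is optimal against scheduled attackers. The same holds for every detector whose alarms are independent of $\kappa$.

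*Proof.* A single alarm at time $\kappa-1$ prevents all damage, so $\mathcal L^*_{\rm W}\le C$. For a detector $\pi$, let $f$ be the probability of an alarm at $\kappa-1$. A watching attacker obtains $1-f$, and a scheduled attacker obtains at least $(1-f)/(T-2)$.

Since $F(\pi)\ge Cf$, we have $\mathcal L_{\rm S}(\pi)\ge1/(T-2)+F(\pi)/2$. Permanent silence achieves $1/(T-2)$. An optimal detector against scheduled attackers therefore has $F(\pi)=f=0$, and so $\mathcal L_{\rm W}(\pi)=1$.

If the alarms are independent of $\kappa$, then $F(\pi)\ge C(T-2)f=2f$. Hence $\mathcal L_{\rm W}(\pi)\ge1+f\ge1$. ∎

**Independent Binary Measurements.** Exact optimization is hard even without dynamics.

**Proposition 4.** Computing $\mathcal L^*_{\rm S}$ or $\mathcal L^*_{\rm W}$ exactly is #P-hard, even for one attack and independent one-bit measurements with explicitly given probabilities.

*Proof.* Let $k_a=1$, $C=1$ and $D_a(T)=1$, with all other damages zero. Both losses are at least
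$$\mathbb P_0(\text{an alarm before }T)+\mathbb P_a(\text{no alarm before }T)\ge1-d,$$
where $d$ is the total variation distance between the two laws of $X_{1:T-1}$. A likelihood-ratio test at time $T-1$ attains this bound.

Computing the total variation distance between two product distributions on the Boolean cube with rational marginals is #P-hard [22]. To ensure $\mathbb P_a\ll\mathbb P_0$, perturb marginals equal to $0$ or $1$ by an exponentially small amount. The original distance has a known denominator of polynomial length, so it is recovered by rounding. ∎

## 6 Related Work

Threshold games, change detection and simulation-based control each address part of our problem. To our knowledge, none of them gives a quasi-polynomial approximation scheme, over all detectors, for repeated alarms against an attacker who times its attack by watching a general system.

Our loss function comes from Ghafouri et al. [1], who developed their approach further in [2]. Laszka et al. [3] select thresholds for several detectors when damage does not vary over time. These works optimize the parameters of given detectors. Hammar and Stadler [4] model intrusion response as a stopping game, establish threshold properties of best responses, and compute strategies by reinforcement learning.

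In detection theory, Moustakides [5] proved that CUSUM is exactly optimal for Lorden's criterion with i.i.d. observations. Ritov [6] derived this from a game in which the change time may depend on the past, an early form of the watching attacker. For dependent observations, Lai [7] proves asymptotic optimality under stability conditions on the likelihood ratios. Han, Tsung and Xian [8] characterize finite-horizon optimal tests for given weights by backward induction, which in general ranges over all histories. The weighted likelihood-ratio sum in $g$ and the change of measure in (2) are standard in this literature.

The closest algorithmic results use a conditional simulator. Goldberg and Chen [9] approximate bounded optimal stopping problems within an additive $\varepsilon$, in time polynomial in the horizon for fixed $\varepsilon$. They also obtain relative guarantees for maximization under a moment condition. Cetin, Chen and Goldberg [10] treat online packing and multiple stopping with additive error $\varepsilon T$. They evaluate gradient iterates on demand and store the results, an idea that Proposition 2 also uses. Both works have a single decision maker. In our problem both players react to the history, and the optimal loss may be a polynomially small fraction of the largest damage.

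Several other tools are borrowed. Lemma 1 adapts the analysis of TCP acknowledgment by Dooly, Goldman and Scott [11], and related cost balancing appears in inventory control [12]. The checkpoints use the shifting technique [13], and the function Est is sparse sampling [14] applied to stages. The counter in Lemma 3 is systematic sampling [17]. Iteration counts that depend at most polylogarithmically on the range of the data originate in positive linear programming [18], and evaluating a few-round algorithm locally goes back to Parnas and Ron [19]. The factors $\theta_m$ resemble the time-selection functions of Blum and Mansour [20]. Finally, (11) is a martingale upper bound of the kind used in the duality theory of optimal stopping [21].

## 7 Concluding Remarks

We studied the trade-off between false alarms and time-varying damage without restricting the form of the detector. Given a conditional simulator, likelihood ratios and a finite catalog of single-target attacks, the optimal loss can be approached within a factor $1+\varepsilon$ and an inverse-polynomial additive term. For fixed $\varepsilon$, this takes quasi-polynomial time against an attacker who watches the measurements, and polynomial time against one who chooses in advance.

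The two approximation schemes establish what is computationally possible, but their dependence on $\varepsilon$ is too large for direct deployment. The fixed-threshold detector of Theorem 1 is much simpler and needs no simulation during operation. Three questions remain open: 1) whether the watching attacker admits a polynomial-time scheme; 2) whether similar guarantees hold when the attacker also sees the investigations; and 3) whether the catalog can be replaced by an attacker who chooses its actions freely after the attack begins.
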